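# A Short Proof of Finite Termination of Decomposition Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for support vector machines stop when the largest violation of the optimality condition falls below a tolerance. Lin [9] justified this test by proving that the violation tends to zero. We give a short, self-contained proof of his result. Instead of the largest violation, we follow the sum of the violations over all pairs of variables. Each iteration shrinks this sum by a fixed factor, up to an error proportional to the change in the gradient. This inequality yields both Lin's general theorem and his theorem on $SVM^{light}$, without subsequences, counting arguments, or a prior convergence theorem. It also removes his positive definiteness assumption, for working sets of any size.

**Keywords**

Decomposition methods, support vector machines (SVM), stopping criteria, finite termination, potential function

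## I. Introduction

Training a support vector machine (SVM) [2] on instances $x_1,\dots,x_l$ with labels $y_i=\pm1$ amounts to solving

$$
\begin{aligned}
\min_\alpha\quad & f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\\
\text{subject to}\quad & 0\le\alpha_i\le C,\ i=1,\dots,l,\qquad y^T\alpha=0.
\end{aligned}\tag{1}
$$

Here $C>0$, $e=(1,\dots,1)^T$, and $Q_{ij}=y_iy_jK(x_i,x_j)$ for a positive semidefinite kernel $K$. A decomposition method starts from a feasible $\alpha^0$. At iteration $k$ it chooses a working set $B_k$ of indices, and takes for $\alpha^{k+1}$ any minimizer of $f$ among the feasible points that agree with $\alpha^k$ outside $B_k$. This minimization is called the sub-problem.

Let $U(\alpha)$ be the set of indices $i$ for which the bounds allow $y_i\alpha_i$ to increase, and $L(\alpha)$ the set for which they allow it to decrease. A feasible $\alpha$ is optimal exactly when

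$$
m(\alpha)\equiv\max_{i\in U(\alpha)}-y_i\nabla f(\alpha)_i\ \le\ \min_{j\in L(\alpha)}-y_j\nabla f(\alpha)_j\equiv M(\alpha).\tag{2}
$$

Implementations therefore fix $\epsilon>0$ and stop once

$$
m(\alpha^k)-M(\alpha^k)\le\epsilon.\tag{3}
$$

The left side is discontinuous in $\alpha^k$, since $U$ and $L$ change when a variable reaches a bound. Thus even convergence to an optimum does not by itself ensure that (3) is ever met.

Lin [9] showed that the gap $m(\alpha^k)-M(\alpha^k)$ tends to zero in two settings. His Theorem II.1 covers a general class of working set selections, provided that $\{\alpha^k\}$ converges to an optimum. His Theorem II.2 covers the selection of $SVM^{light}$ [5] with working set size $q$, provided that all principal submatrices of $Q$ of order at most $q$ are positive definite. The second proof depends on the convergence analysis in [7].

More is known for working sets of size two. Keerthi and Gilbert [6] proved finite termination, and Lin [8] removed the assumption on $Q$. The simplest treatments of this case that we know are by Chen, Fan, and Lin [1] and by López and Dorronsoro [11]. The latter bound the number of consecutive steps that are clipped at a bound, and so find a subsequence along which the gap vanishes (see also [17, Section 3.3]). For larger working sets, Palagi and Sciandrone [14] avoid the assumption on $Q$ by adding a proximal term to the sub-problem, and Takahashi and Nishi [16] prove finite termination for a relaxed optimality condition.

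We keep the original method and the original test (3). Section II proves both of Lin's theorems from one inequality and uses no earlier convergence result. The remaining sections are by-products. Section III treats convex objectives with several equality constraints, and Section IV derives asymptotic convergence and an iteration bound. Section V compares the proof with earlier ones and identifies the ideas taken from them.

## II. Main Results on Stopping Criteria

As in [9], we work with the problem

$$
\begin{aligned}
\min_\alpha\quad & f(\alpha)\\
\text{subject to}\quad & o_i\le\alpha_i\le u_i,\ i=1,\dots,l,\qquad y^T\alpha=0,
\end{aligned}\tag{4}
$$

where $f$ is continuously differentiable, $y_i=\pm1$, and $-\infty<o_i<u_i<\infty$. Write $g_i^k\equiv-y_i\nabla f(\alpha^k)_i$ and

$$
\begin{aligned}
U_k&\equiv\{i\mid \alpha_i^k<u_i,\,y_i=1\ \text{ or }\ \alpha_i^k>o_i,\,y_i=-1\},\\
L_k&\equiv\{j\mid \alpha_j^k>o_j,\,y_j=1\ \text{ or }\ \alpha_j^k<u_j,\,y_j=-1\}.
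\end{aligned}
$$

The gap at iteration $k$ is then

$$
\gamma_k\equiv m(\alpha^k)-M(\alpha^k)=\max_{i\in U_k}g_i^k-\min_{j\in L_k}g_j^k.
$$

**Theorem II.1** *Suppose that a decomposition method for (4) has the following properties, the first four for every $k$:*

1. *$\gamma_k>0$.*
2. *$B_k$ contains some $i\in U_k$ with $g_i^k=m(\alpha^k)$ and some $j\in L_k$ with $g_j^k=M(\alpha^k)$.*
3. *If $i\in B_k\setminus U_k$, $j\in L_k$, and $g_i^k>g_j^k$, then $j\in B_k$.*
4. *If $j\in B_k\setminus L_k$, $i\in U_k$, and $g_i^k>g_j^k$, then $i\in B_k$.*
5. *$\delta_k\equiv\|\nabla f(\alpha^{k+1})-\nabla f(\alpha^k)\|_\infty$ tends to zero.*

*Then $\lim_{k\to\infty}\gamma_k=0$.*

*Proof:* Define the violation of an ordered pair $(i,j)$, and the total violation, by

$$
v_{ij}^k\equiv\begin{cases}\max(g_i^k-g_j^k,\,0)&\text{if } i\in U_k \text{ and } j\in L_k,\\ 0&\text{otherwise,}\end{cases}
\qquad V_k\equiv\sum_{i,j=1}^l v_{ij}^k.
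$$

The largest of these $l^2$ terms is $\gamma_k$, so $\gamma_k\le V_k\le l^2\gamma_k$.

First, no violation is left inside the working set:

$$
v_{ij}^{k+1}=0\quad\text{if } i,j\in B_k.\tag{5}
$$

Otherwise, raising $y_i\alpha_i^{k+1}$ and lowering $y_j\alpha_j^{k+1}$ by the same small amount would be feasible for the sub-problem, and would decrease $f$ at the rate $g_i^{k+1}-g_j^{k+1}>0$.

Second, no violation grows by more than $2\delta_k$:

$$
v_{ij}^{k+1}\le v_{ij}^k+2\delta_k\quad\text{for all } i,j.\tag{6}
$$

To see this, we may assume $v_{ij}^{k+1}>2\delta_k$. Then $i\in U_{k+1}$, $j\in L_{k+1}$, and

$$
g_i^k-g_j^k\ge v_{ij}^{k+1}-2\delta_k>0,
$$

so it suffices to show that $i\in U_k$ and $j\in L_k$. By (5), one of $i,j$ is outside $B_k$. Suppose $j\notin B_k$. Then $\alpha_j$ did not move, so $j\in L_k$. If $i$ were not in $U_k$, then $\alpha_i$ would have moved, so $i\in B_k\setminus U_k$, and condition 3 would force $j\in B_k$. Hence $i\in U_k$. The case $i\notin B_k$ is symmetric, using condition 4.

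The pair in condition 2 has violation $\gamma_k$ before the iteration and, by (5), zero after it. Summing (6) over the other pairs gives

$$
V_{k+1}\ \le\ V_k-\gamma_k+2l^2\delta_k\ \le\ (1-l^{-2})V_k+2l^2\delta_k.\tag{7}
$$

The sequence $\{V_k\}$ is bounded, because $\nabla f$ is bounded on the compact feasible region. By (7) and condition 5, $\limsup V_k\le(1-l^{-2})\limsup V_k$. Thus $V_k\to0$, and so $\gamma_k\to0$. ■

Conditions 1–4 are those of [9, Theorem II.1] in the present notation. Lin's fifth condition is that $\{\alpha^k\}$ converges to an optimum, which implies ours by continuity of $\nabla f$. Theorem II.1 therefore contains his theorem, and needs neither convexity of $f$ nor optimality of the limit.

We turn to $SVM^{light}$. It forms $B_k$ by taking $q/2$ indices from $U_k$ in decreasing order of $g^k$ and $q/2$ indices from $L_k$ in increasing order, or fewer if the candidates run out. The first index of each list is taken, which gives condition 2. An index $i\in B_k\setminus U_k$ must have come from the second list, so every $j\in L_k$ with $g_j^k<g_i^k$ is also in $B_k$. This is condition 3, and condition 4 is symmetric. Ties may be broken arbitrarily.

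It remains to check condition 5, which holds automatically for problems such as (1).

**Theorem II.2** *Let $f(\alpha)=\frac12\alpha^TQ\alpha+p^T\alpha$ with $Q$ symmetric and positive semidefinite. Let the working sets be chosen as in $SVM^{light}$, or by any other rule satisfying conditions 2–4. If $\gamma_k>0$ for all $k$, then $\lim_{k\to\infty}\gamma_k=0$.*

*Proof:* Put $d\equiv\alpha^k-\alpha^{k+1}$. The segment from $\alpha^{k+1}$ to $\alpha^k$ is feasible for the sub-problem, so

$$
\nabla f(\alpha^{k+1})^T(\alpha^k-\alpha^{k+1})\ge0.\tag{8}
$$

Expanding $f$ at $\alpha^{k+1}$ then gives $f(\alpha^k)-f(\alpha^{k+1})\ge\frac12d^TQd$. By the Cauchy–Schwarz inequality, $(Qd)_i^2\le Q_{ii}\,d^TQd$. With $\kappa\equiv\max_iQ_{ii}$, we obtain

$$
\delta_k^2=\|Qd\|_\infty^2\le2\kappa\,\bigl(f(\alpha^k)-f(\alpha^{k+1})\bigr).\tag{9}
$$

Since $\{f(\alpha^k)\}$ is nonincreasing and bounded below, $\delta_k\to0$, and Theorem II.1 applies. ■

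This is [9, Theorem II.2] without the assumption on submatrices of $Q$. In particular, for every $\epsilon>0$ and every working set size, the test (3) is met after finitely many iterations.

## III. Extensions

Partition the indices into groups $G_1,\dots,G_r$, and replace the equality in (4) by

$$
\sum_{i\in G_t}y_i\alpha_i=\Delta_t,\quad t=1,\dots,r.\tag{10}
$$

Each equality has its own multiplier, so only indices of the same group should be compared. We set $v_{ij}^k\equiv0$ when $i$ and $j$ lie in different groups, and define the gap as $\gamma_k\equiv\max_{i,j}v_{ij}^k$.

**Theorem III.1** *Let $f$ be convex and continuously differentiable on $R^l$. Suppose that for every $k$, $\gamma_k>0$, $B_k$ contains a pair with $v_{ij}^k=\gamma_k$, and conditions 3 and 4 hold whenever $i$ and $j$ are in the same group. Then $\lim_{k\to\infty}\gamma_k=0$.*

*Proof:* For a pair within a group, the move used to prove (5) preserves (10), so (5) and (6) follow as before. For other pairs they are trivial. Hence (7) holds, and we need only show that $\delta_k\to0$.

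Let $(a,b)$ be any limit point of $\{(\alpha^k,\alpha^{k+1})\}$. Monotonicity of $\{f(\alpha^k)\}$ gives $f(a)=f(b)$, and (8) gives $\nabla f(b)^T(a-b)\ge0$. So the function

$$
h(z)\equiv f(z)-f(b)-\nabla f(b)^T(z-b)
$$

has $h(a)\le0$, while $h\ge0$ everywhere by convexity. Thus $a$ minimizes $h$, and $\nabla f(a)-\nabla f(b)=\nabla h(a)=0$. As this holds at every limit point, compactness gives $\delta_k\to0$. ■

This formulation differs from [9, Theorem III.1] in two ways. We measure the gap within groups, as in [9, Eq. (38)], and we impose conditions 3 and 4 on every group that meets the working set.

For $\nu$-SVM [15] there are two groups, and the theorem applies when the $SVM^{light}$ rule is used within the group having the larger gap.

For the multi-class SVM of Crammer and Singer [3] there is one group per training instance. The working set is a whole group of largest gap, so conditions 3 and 4 are trivial. The variables have no explicit lower bounds, but the constraints imply $\alpha_i\ge-C$. As in [9], we may add the bounds $\alpha_i\ge-2C$, which are never active.

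## IV. Asymptotic Convergence and the Number of Iterations

In [9], convergence to an optimum is an ingredient in the analysis of the gap. Here it follows from that analysis by a standard estimate. Let $\alpha^*$ be an optimal solution.

**Theorem IV.1** *Under the assumptions of Theorem II.2 or Theorem III.1, every limit point of $\{\alpha^k\}$ is optimal.*

*Proof:* Put $s_i\equiv y_i(\alpha_i^*-\alpha_i^k)$. Then $s_i>0$ implies $i\in U_k$, and $s_j<0$ implies $j\in L_k$. In each group (there is only one for Theorem II.2), the positive and negative parts of $s$ have the same sum. With convexity, this gives

$$
f(\alpha^k)-f(\alpha^*)\le\sum_ig_i^ks_i\le\frac{\gamma_k}{2}\sum_i|s_i|\le\frac{\gamma_k}{2}\sum_i(u_i-o_i).
$$

The right side tends to zero. ■

This recovers the convergence theorem of [7] without its assumption on $Q$, and [9, Theorem IV.5] on the Crammer–Singer method without the assumption $K(x_i,x_i)>0$.

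**Theorem IV.2** *Let $f$ and the working sets be as in Theorem II.2. If (3) fails at $\alpha^0,\dots,\alpha^{N-1}$, where $N\ge1$, then*

$$
N\le\frac{2l^2\gamma_0}{\epsilon}+\frac{8l^4\kappa F}{\epsilon^2},\qquad\text{where } F\equiv f(\alpha^0)-f(\alpha^*).
$$

*Proof:* Sum the first inequality of (7) over $k<N$, and use (9) with the Cauchy–Schwarz inequality:

$$
N\epsilon\le V_0+2l^2\sum_{k<N}\delta_k\le l^2\gamma_0+2l^2\sqrt{2\kappa NF}\le l^2\gamma_0+\frac{N\epsilon}{2}+\frac{4l^4\kappa F}{\epsilon}.
$$

Rearranging gives the bound. ■

We do not claim that this bound is sharp. For convergence rates of related methods in terms of the objective value, see Hush and Scovel [4] and List and Simon [10].

## V. Conclusions and Discussions

The difficulty in analyzing (3) is that a step may be cut short by a bound, so that $f$ hardly decreases although the gap is large. The proofs in [1], [7], [9], [11] overcome this by following the iterates through several steps. For $SVM^{light}$, Lin's proof extracts a convergent subsequence, uses [7] to show that its limit is optimal and that shifted subsequences have the same limit, and then counts over a window of $2l$ iterations.

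The total violation avoids this difficulty. It loses its largest term in every iteration, however short the step is, so one iteration is all that has to be examined. Moreover, the error in (7) involves the change in the gradient rather than the change in $\alpha$. This is why positive semidefiniteness is enough, and why two-element working sets need no separate treatment.

Several ingredients come from earlier work. Conditions 2–4 are Lin's, as is the observation that they keep a violating pair from reappearing near a limit point [9, Eqs. (19)–(21) and (25)–(26)]. Inequality (6) is a one-step, quantitative form of that observation. Controlling optimality residuals by the change in the gradient is common in the analysis of coordinate descent, for example [12]. Inequality (9) and the function $h$ in Section III are standard tools for smooth convex functions; compare [13, Theorem 2.1.5]. What is new, to our knowledge, is the use of $V_k$ and the recursion (7) in place of the limit-point and counting arguments.

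Like [9], we have assumed that sub-problems are solved exactly and that working sets satisfy conditions 3 and 4. Other selections are outside the scope of this proof.
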